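# CONDITION-FREE LASSO RISK AND GAUSSIAN SAMPLE COMPLEXITY VIA OVERCOMPLETE RIGHT PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse recovery by $\ell_1$ minimization can fail when the sensing columns are nearly dependent, and for some Gaussian designs no fixed change of basis repairs it. We show that an overcomplete right preconditioner, or mixer, removes this statistical obstruction. For $s$-sparse signals in $\mathbb R^n$, our guarantees involve an explicit number $B$, equal to $(2+o(1))s\log(n/s)$ as $s/n\to0$. Every sensing matrix has a mixer for which the Lasso, under Gaussian noise of known variance $\sigma^2$, has expected squared prediction error at most $\sigma^2B$. The leading constant is optimal even for the identity matrix. For Gaussian rows with any known nonsingular covariance, a mixer chosen before sampling lets basis pursuit recover each fixed $s$-sparse signal exactly, with high probability, from $(1+o(1))B$ noiseless measurements. These mixers have a continuum of columns. At the price of an error term vanishing with $\delta$, $\binom ns(3/\delta)^s$ columns suffice. The construction is therefore not a polynomial-time algorithm for growing $s$. Both results follow from a theorem on convex penalties for arbitrary finite unions of subspaces, proved by Gaussian optimal transport and a minimax argument.

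## 1 INTRODUCTION

Compressed sensing estimates an $s$-sparse signal $x\in\mathbb R^n$ from

$$y=Ax+e,\qquad A\in\mathbb R^{p\times n},\tag{1}$$

where $e$ is noise. For well-conditioned matrices, $\ell_1$ methods perform nearly as well as exhaustive search (Candès & Tao, 2005; Bickel et al., 2009). With independent standard Gaussian entries, basis pursuit (BP) needs about $2s\log(n/s)$ measurements (Donoho & Tanner, 2009). With orthonormal columns and Gaussian noise, the minimax squared error is about $2\sigma^2s\log(n/s)$, and the Lasso attains it (Donoho et al., 1992).

Both conclusions fail for highly ill-conditioned matrices (HIMs). Some loss is unavoidable, since no method can distinguish two almost equal columns in noise. Two quantities, however, need not deteriorate: the prediction error, and the number of noiseless Gaussian measurements. Exhaustive search controls both without any conditioning assumption, and ordinary $\ell_1$ methods control neither.

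Anonymous (2027) proposes to run a standard solver on $AQ$, where the mixer $Q$, called DogRot, is the identity plus a skew-symmetric Gaussian matrix. That work gives conditions under which mixing reduces coherence and preserves the dominant support. Its recovery guarantee is conditional on the accuracy of the solver. This leaves the underlying question open: can *some* mixer make an $\ell_1$ solver perform on every HIM as it does in the orthogonal case?

For square mixers chosen from the covariance, the answer is no (Kelner et al., 2021). We prove that for overcomplete mixers the answer is yes, including the leading constant. Throughout,

$$\ell=\log(en/s),\qquad B=2s\,(\ell+\sqrt\ell+1).\tag{2}$$

For every $A$, the mixed Lasso has Gaussian prediction risk at most $\sigma^2B$ (Theorem 3.5). For Gaussian rows with any known nonsingular covariance, mixed BP recovers each fixed sparse signal from about $B$ noiseless measurements (Theorem 3.6). These statements use infinitely many columns. The finite versions have a discretization error, and their width is exponential in $s$.

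The columns of our mixer are simply sparse vectors. What matters is their *lengths*, and unit normalization is the wrong choice. We obtain the lengths by transporting a Gaussian measure onto the sparse signals (Theorem 3.2). No angle between two supports enters the argument.

## 2 BACKGROUND: $\ell_1$ RECOVERY WITHOUT CONDITIONING ASSUMPTIONS

We first fix the two sensing models and then review related results.

### 2.1 Sensing Models

Both models are described by an arbitrary known nonzero matrix $T\in\mathbb R^{d\times n}$.

- **Fixed design:** $A=T$.
- **Gaussian design:** $A=GT$, where $G\in\mathbb R^{p\times d}$ has independent standard Gaussian entries. The rows of $A$ then have covariance $\Sigma=T^\top T$. This includes Gaussian measurements of signals that are sparse in a redundant dictionary $T$.

Write $\|\cdot\|$ for the Euclidean norm and $\|x\|_\Sigma=\|Tx\|$. For $1\le s\le n$, the images of the $s$-sparse signals form the set

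$$M_s=\bigcup_{|\mathcal S|=s}E_{\mathcal S},\qquad E_{\mathcal S}=\operatorname{range}(T_{:,\mathcal S}).\tag{3}$$

These subspaces may intersect, and the angles between them may be arbitrarily small. We denote a standard Gaussian vector by $g$ and its law by $\gamma$.

### 2.2 Prior Work

Zhang et al. (2017) construct designs on which every coordinate-separable convex penalty has squared prediction error at least of order $\sqrt p$ at constant sparsity. Bellec (2018) shows that the Lasso's dependence on the compatibility constant is unavoidable. Kelner et al. (2021) precondition covariances whose dependency graph has small treewidth. They also exhibit covariances for which every fixed change of basis needs $n^{\Omega(1)}$ samples at sparsity $O(\log n)$.

The closest positive results are those of Kelner et al. (2023), who enlarge the dictionary so that sparse signals have representations of small $\ell_1$ norm, and Chandrasekaran et al. (2025), who precondition arbitrary designs for random supports. Both works seek efficient algorithms. A small $\ell_1$ norm gives the Lasso's slow rate, but does not by itself give the fast rate or exact BP recovery. Lin et al. (2026) give conditional evidence that efficient algorithms returning sparse vectors must pay for the condition number.

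Without computational restrictions, condition-free prediction bounds are classical for subset selection (Birgé & Massart, 2001) and aggregation (Leung & Barron, 2006; Dai et al., 2012). These estimators are not least squares with a fixed convex penalty. Traonmilin et al. (2024) study the choice of an optimal convex regularizer for a low-dimensional model.

Our proof uses several established tools. The Gaussian distance to a subdifferential controls convex recovery (Chandrasekaran et al., 2012; Amelunxen et al., 2014; Oymak & Hassibi, 2016). Prescribing the measures of subdifferentials goes back to Alexandrov (1942), and we use the form due to Aurenhammer et al. (1998). We also use the transport inequality of Talagrand (1996). Our contribution is to combine these, through a slicing argument and minimax, into one penalty that works at every point of every subspace.

## 3 TRANSPORT PRECONDITIONING FOR HIM COMPRESSED SENSING

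This section formulates mixer design as a convex problem, bounds its value, and derives the recovery guarantees.

### 3.1 Column Scaling as Preconditioning

Suppose the mixed dictionary contains a column $u/h(u)$ for each unit vector $u\in M_s$. Then $h(u)$ is the $\ell_1$ price of that direction. We assess a choice of prices as follows.

**Definition 3.1 (Cells and cost).** For $M\subset\mathbb R^d$, $h:M\to\mathbb R$, and $u\in M$, let

$$C_h(u)=\{w\in\mathbb R^d:\langle w,u'-u\rangle\le h(u')-h(u)\ \text{ for all }u'\in M\},$$

$$D_h(u)=\mathbb E\operatorname{dist}(g,C_h(u))^2.\tag{4}$$

An empty cell has infinite cost.

The cell consists of the subgradients of $h$ at $u$. The cost is convex in $h$ (Lemma A.1), so minimizing $\sup_uD_h(u)$ is a convex problem. We use it in place of coherence minimization.

### 3.2 The Transport Mixer

Our main theorem bounds this cost using only the dimensions of the subspaces and a weight assigned to each.

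**Theorem 3.2 (Convex penalties for arbitrary subspaces).** *Let $E_1,\dots,E_m\subset\mathbb R^d$ be affine subspaces of dimensions $k_i$, with union $M$. Let $\pi_i>0$ satisfy $\sum_i\pi_i\le1$, and let $\tau>0$. There is a Lipschitz function $h:M\to\mathbb R$ such that, for every $i$ and every $u\in E_i$,*

$$D_h(u)\le b_i:=\Big(2+\frac1{2\tau}\Big)k_i+2(1+\tau)\log\frac1{\pi_i}.\tag{5}$$

*If all the subspaces are linear, $h$ can be chosen as the restriction of a seminorm on $\operatorname{span}M$. If all are points, one may take $b_i=2\log(1/\pi_i)$.*

The proof is in Appendix A. For $m$ subspaces of dimension at most $k$, uniform weights and the best $\tau$ give the bound $2(k+\sqrt{k\log m}+\log m)$.

**Corollary 3.3 (Prices for sparse signals).** *For every $T$ and $s$, there is a norm on $\operatorname{range}T$ whose restriction $h$ to $M_s$ satisfies $D_h(u)\le B$ and $h(u)\le\sqrt B\,\|u\|$ for all $u\in M_s$.*

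**Definition 3.4 (Transport mixer).** Fix this $h$ and a resolution $\delta\in[0,1]$. Let $\mathcal U$ be a union of $\delta$-nets of the unit spheres of the spaces $E_{\mathcal S}$. For each $u\in\mathcal U$, choose an $s$-sparse $x_u$ with $Tx_u=u$. The transport mixer $Q$ has the columns

$$q_u=x_u/h(u),\qquad u\in\mathcal U.\tag{6}$$

For $\delta>0$, the usual volume bound lets us take $N=|\mathcal U|\le\binom ns(3/\delta)^s$. For $\delta=0$, the set $\mathcal U$ contains all unit vectors of $M_s$, and coefficient vectors $z$ are finitely supported.

The mixer depends only on $(T,s,\delta)$. It does not depend on the signal, the noise, or $G$.

#### 3.2.1 Prediction with an Arbitrary Sensing Matrix

**Theorem 3.5 (Condition-free Lasso risk).** *Let $A=T$ and $y=\theta+\sigma g$, with $\theta\in\mathbb R^p$ arbitrary and $\sigma>0$. Set*

$$\hat z\in\arg\min_z\ \tfrac12\|y-AQz\|^2+\sigma\|z\|_1,\qquad \hat x=Q\hat z.\tag{7}$$

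*Then*

$$\mathbb E\|A\hat x-\theta\|^2\le\min_{\|x\|_0\le s}\|Ax-\theta\|^2+\sigma^2B+\delta^2\|\theta\|^2.\tag{8}$$

*For $t>0$, the same inequality holds without the expectation, and with $(\sqrt B+t)^2$ in place of $B$, with probability at least $1-e^{-t^2/2}$.*

Appendix B gives the proof. The approximation term has leading constant one. As for any Lasso, the fitted vector is a 1-Lipschitz function of $y$, whereas the best-subset fit is generally discontinuous.

#### 3.2.2 Recovery with an Arbitrary Covariance

**Theorem 3.6 (Condition-free sample complexity).** *Let $A=GT$, let $t>0$, and suppose that*

$$\Gamma:=\sqrt{p-1}-\sqrt B-t>0.$$

*Fix an $s$-sparse $x$. With probability at least $1-e^{-t^2/2}$, the following holds for every $\eta\ge0$ and every $y=Ax+e$ with $\|e\|\le\eta$. Each solution $\hat z$ of*

$$\min_z\|z\|_1\quad\text{subject to}\quad\|y-AQz\|\le\eta\tag{9}$$

*gives an estimate $\hat x=Q\hat z$ satisfying*

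$$\|\hat x-x\|_\Sigma\le\frac{\max\{4\eta,\ 6\delta\sqrt B\,\|x\|_\Sigma\}}{\Gamma}.\tag{10}$$

*In particular, $\hat x=x$ if $\eta=\delta=0$ and $\Sigma$ is nonsingular. If $\delta>0$, then (10) holds for all $s$-sparse signals simultaneously with probability at least $1-Ne^{-t^2/2}$.*

The proof is in Appendix C. For a fixed signal, the required number of measurements depends on neither $\Sigma$ nor $\delta$.

#### 3.2.3 Why the Angles Disappear

Place any probability distribution on finitely many points of $M$. Optimal transport supplies prices for which the Gaussian measure of each cell equals the probability of its point. Talagrand's inequality then bounds the average cost by twice the entropy of the distribution. This bound is useless for fine nets, since their entropy is unbounded.

The remedy is that comparisons between points of one $k$-dimensional subspace involve only $k$ coordinates of $w$. Once these are fixed, the entire slice assigned to that subspace lies in a *single* cell. We therefore pay only for those $k$ coordinates and for the entropy of the subspace label. Convexity in $h$ then turns this average bound into a bound at every point.

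### 3.3 Screening and Refitting

A finite mixer gives exact recovery when combined with the screen-and-refit step used by Anonymous (2027).

**Algorithm 1** Recovery with a finite transport mixer

1. Form $Q$ from $(T,s,\delta)$ by (6).
2. Solve (9) and set $\hat x=Q\hat z$.
3. Select the $s$ largest entries of $|\hat x|$.
4. Refit by least squares on the selected columns of $A$.

**Corollary 3.7 (Exact recovery with finitely many columns).** *In Theorem 3.6, let $\eta=0$ and let $\Sigma$ have condition number $\kappa<\infty$. Suppose $x$ has exactly $s$ nonzero entries, the smallest of magnitude $x_{\min}$. If*

$$\delta<\frac{\Gamma x_{\min}}{12\sqrt{B\kappa}\,\|x\|},$$

*then Algorithm 1 returns $x$ with probability at least $1-e^{-t^2/2}$.*

*Proof.* By (10), $\|\hat x-x\|_\infty\le6\delta\sqrt{B\kappa}\,\|x\|/\Gamma<x_{\min}/2$. Screening therefore finds the support. Since $p>B>s$, the selected columns are almost surely linearly independent, and refitting is exact. □

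Conditioning and dynamic range thus affect the width of the mixer, but not the number of measurements.

### 3.4 Complexity

For $\delta>0$, storing $Q$ takes $O(Ns)$ numbers and forming $AQ$ takes $O(pNs)$ operations. Problems (7) and (9) are ordinary convex programs in $N$ variables, so their size is polynomial in $n$ for fixed $s$ and $\delta$. When $s=1$, diagonal scaling already achieves $\delta=0$. Our construction of $h$ uses compactness, and we claim no running-time bound for computing it.

## 4 SHARPNESS AND GENERAL MODELS

We now examine the choice of prices, the extension beyond sparsity, and the constants.

### 4.1 Unit Normalization Fails

The natural choice $h=\lambda\|\cdot\|$ gives all mixed columns the same length. For $T=I_n$, this produces a multiple of the $s$-support norm of Argyriou et al. (2012). If $s\ge2$ and $u$ is a coordinate vector, then $C_h(u)=\{\lambda u\}$ and $D_h(u)=n+\lambda^2$. Including every sparse direction in the dictionary is therefore not enough.

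### 4.2 Model Selection by a Convex Penalty

Theorem 3.2 applies to any finite list of affine models, including group-sparse signals and piecewise constant signals on a graph.

**Corollary 4.1 (Convex model selection).** *Under the assumptions of Theorem 3.2, there is a proper closed convex function $f$ on $\mathbb R^d$ with the following property. For every $\theta$ and $\sigma>0$, if $y=\theta+\sigma g$ and $\hat\theta$ minimizes $\frac12\|y-u\|^2+\sigma f(u)$, then*

$$\mathbb E\|\hat\theta-\theta\|^2\le\min_i\big\{\operatorname{dist}(\theta,E_i)^2+\sigma^2b_i\big\}.\tag{11}$$

The proof is in Appendix B. For a list of $m$ fixed vectors, the excess risk over the best one is at most $2\sigma^2\log m$. The usual exponential-weights bound has $4\sigma^2\log m$.

### 4.3 The Leading Constants

For $A=I_n$ and $s/n\to0$, every estimator has worst-case risk at least $(2-o(1))\sigma^2s\log(n/s)$ over $s$-sparse signals (Donoho et al., 1992; Johnstone, 2019, Chapter 8). Hence the leading constant in (8) is optimal, and no general bound of the form (5) can have a coefficient below 2 on $\log(1/\pi_i)$.

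The coefficient on $k_i$ cannot be below 2 either. To see this, apply the next result, proved in Appendix D, to $E_1=\{0\}$ and $E_2=\mathbb R^k$ with equal weights, and let $k\to\infty$.

**Proposition 4.2 (Cost of dimension).** *If $h:\mathbb R^k\to\mathbb R$ satisfies $D_h(0)\le b\le k$, then $\sup_uD_h(u)\ge k+(\sqrt k-\sqrt b)^2$.*

## 5 CONCLUSION

With a suitably scaled overcomplete mixer, $\ell_1$ minimization matches the leading-order guarantees of the orthogonal case: prediction risk for every matrix, and Gaussian sample complexity for every known covariance. The known failures of square preconditioners therefore do not extend to convex regularization in general. The remaining question is width. We do not know whether polynomially many columns suffice when $s$ grows with $n$.

## REFERENCES

A. D. Alexandrov. Existence and uniqueness of a convex surface with a given integral curvature. *Doklady Akad. Nauk SSSR*, 35, 1942.

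D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

Anonymous. Mitigating severe ill-conditioning in sparse signal recovery via random Gaussian rotation. Submission to ICLR, 2027.

A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. In *NeurIPS*, 2012.

F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.

P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37, 2009.

L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 3, 2001.

E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 51, 2005.

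G. Chandrasekaran, R. Meka, and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 12, 2012.

D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.*, 40, 2012.

D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern. Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B*, 54, 1992.

D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 22, 2009.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 1988.

I. M. Johnstone. *Gaussian Estimation: Sequence and Wavelet Models*. Book manuscript, 2019.

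J. A. Kelner, F. Koehler, R. Meka, and D. Rohatgi. On the power of preconditioning in sparse linear regression. In *FOCS*, 2021.

J. A. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Feature adaptation for sparse linear regression. In *NeurIPS*, 2023.

V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 39, 2011.

G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory*, 52, 2006.

H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, 16, 2016.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. *Information and Inference*, 13, 2024.

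Y. Zhang, M. J. Wainwright, and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.*, 11, 2017.

## A CONSTRUCTION OF THE PRICES

Cells are always computed relative to the domain of the function concerned. They are closed and convex.

### A.1 Elementary Properties

**Lemma A.1.**

1. *For fixed $M$ and $u$, the map $h\mapsto D_h(u)$ is convex.*
2. *If $D_h\le b$ on $M$, then $h$ is $\sqrt b$-Lipschitz.*
3. *Let $M_j\subset M$ satisfy $\operatorname{dist}(u,M_j)\to0$ for every $u\in M$. Suppose $h_j:M_j\to\mathbb R$ and $h:M\to\mathbb R$ satisfy $h_j(u_j)\to h(u)$ whenever $M_j\ni u_j\to u\in M$. Then $D_h(u)\le\liminf_jD_{h_j}(u_j)$ for every such sequence.*

*Proof.* (1) The defining inequalities are jointly linear in $(w,h)$. Hence, for $0\le\lambda\le1$,

$$(1-\lambda)C_h(u)+\lambda C_{h'}(u)\subset C_{(1-\lambda)h+\lambda h'}(u).$$

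Apply convexity of the squared norm to the two projections of $g$.

(2) Let $\Pi$ be the projection onto $C_h(u)$. The point $v=\mathbb E\Pi(g)$ belongs to this cell, and $\|v\|=\|\mathbb E(\Pi(g)-g)\|\le\sqrt b$. Thus $h(u)-h(u')\le\langle v,u-u'\rangle\le\sqrt b\,\|u-u'\|$.

(3) Fix $g$ for which $r=\liminf_j\operatorname{dist}(g,C_{h_j}(u_j))$ is finite. Along a subsequence, the nearest points converge to some $w$ with $\|g-w\|=r$. Given $u'\in M$, choose $u'_j\in M_j$ tending to $u'$ and pass to the limit in the defining inequality. This shows that $w\in C_h(u)$, so $\operatorname{dist}(g,C_h(u))\le r$. Fatou's lemma finishes the proof. □

**Lemma A.2.** *For every closed set $F$ with $\gamma(F)>0$,*

$$\mathbb E\operatorname{dist}(g,F)^2\le2\log\frac1{\gamma(F)}.\tag{12}$$

*For every probability measure $\nu$ on $\mathbb R^k$ and every $\tau>0$,*

$$\int\|\zeta\|^2d\nu(\zeta)\le\Big(1+\frac1{2\tau}\Big)k+2(1+\tau)\operatorname{KL}(\nu\|\gamma).\tag{13}$$

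*Proof.* Talagrand (1996) proved that $W_2^2(\nu,\gamma)\le2\operatorname{KL}(\nu\|\gamma)$. Here $W_2^2$ is the least mean squared distance over couplings, and KL is relative entropy. Taking $\nu=\gamma(\cdot\mid F)$ gives (12).

For (13), put $\beta=1/(1+\tau)$. The variational inequality for relative entropy gives

$$\frac\beta2\int\|\zeta\|^2d\nu\le\operatorname{KL}(\nu\|\gamma)+\log\mathbb Ee^{\beta\|g\|^2/2}=\operatorname{KL}(\nu\|\gamma)-\frac k2\log(1-\beta).$$

Now use $-\log(1-\beta)\le\beta+\beta^2/(2(1-\beta))$ and $\beta/(1-\beta)=1/\tau$. □

### A.2 Transport to a Finite Set

The following lemma is standard (Aurenhammer et al., 1998). We include its short proof.

**Lemma A.3.** *Let $X\subset\mathbb R^d$ be finite, and let $\alpha$ be a strictly positive probability vector on $X$. There is $h:X\to\mathbb R$ with $\gamma(C_h(u))=\alpha_u$ for all $u\in X$.*

*Proof.* The cell $C_h(u)$ is the set of $w$ for which $u$ maximizes the score $\langle w,u\rangle-h(u)$. Two distinct points tie only on a hyperplane. By dominated convergence,

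$$\Phi(h)=\mathbb E\max_{u\in X}\{\langle g,u\rangle-h(u)\}+\sum_{u\in X}\alpha_uh(u)$$

is differentiable, with partial derivatives $\alpha_u-\gamma(C_h(u))$. It is unchanged by adding a constant to $h$. When $\min h=0$, we have $\Phi(h)\ge(\min\alpha)(\max h)$. Hence $\Phi$ attains its minimum, and there its gradient vanishes. □

### A.3 Slicing the Cells

Let $X\subset M$ be finite and nonempty. Give each $u\in X$ a label $i(u)$ that minimizes $b_i$ among the subspaces containing $u$.

**Proposition A.4.** *For every strictly positive $\alpha$, the function $h$ of Lemma A.3 satisfies*

$$\sum_{u\in X}\alpha_uD_h(u)\le\sum_{u\in X}\alpha_ub_{i(u)}.\tag{14}$$

*Proof.* Fix a label $i$ that occurs. Let $X_i$ be the set of points with that label, and set

$$a_i=\sum_{u\in X_i}\alpha_u,\qquad U=\bigcup_{u\in X_i}C_h(u).$$

Distinct cells overlap in null sets, so $\gamma(U)=a_i$. Let $L$ be the linear space parallel to $E_i$. For $\zeta\in L$, define

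$$F_\zeta=\{\xi\in L^\perp:\zeta+\xi\in U\},\qquad\varphi(\zeta)=\gamma_{L^\perp}(F_\zeta).$$

By Fubini's theorem, $d\nu=(\varphi/a_i)\,d\gamma_L$ is a probability measure on $L$.

Differences of points of $X_i$ lie in $L$. The differences of their scores at $w=\zeta+\xi$ therefore do not depend on $\xi$. For almost every $\zeta$, there is a unique highest-scoring point $u(\zeta)$ within $X_i$. If $\zeta+\xi\in U$, then some point of $X_i$ has the highest score in all of $X$, and that point must be $u(\zeta)$. Consequently,

$$\zeta+F_\zeta\subset C_h(u(\zeta)),\tag{15}$$

and no other cell with label $i$ meets $\zeta+L^\perp$. Another application of Fubini's theorem gives

$$\nu\{\zeta:u(\zeta)=u\}=\alpha_u/a_i,\qquad u\in X_i.\tag{16}$$

Decompose $g=g_L+g_\perp$ along $L$ and $L^\perp$. By (15) and (12), for $\nu$-almost every fixed $\zeta$,

$$D_h(u(\zeta))\le\mathbb E\|g_L-\zeta\|^2+\mathbb E\operatorname{dist}(g_\perp,F_\zeta)^2\le k_i+\|\zeta\|^2+2\log\frac1{\varphi(\zeta)}.\tag{17}$$

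Put $H=\operatorname{KL}(\nu\|\gamma_L)$ and $J=\int\log(1/\varphi)\,d\nu$. Both are nonnegative, and the formula for the density of $\nu$ gives $H+J=\log(1/a_i)$. Integrating (17) and using (16) and (13), we obtain

$$\begin{aligned}\sum_{u\in X_i}\frac{\alpha_u}{a_i}D_h(u)&\le\Big(2+\frac1{2\tau}\Big)k_i+2(1+\tau)H+2J\\&\le\Big(2+\frac1{2\tau}\Big)k_i+2(1+\tau)\log\frac1{a_i}.\end{aligned}\tag{18}$$

Multiply by $a_i$ and sum over the labels that occur. Jensen's inequality gives

$$\sum_ia_i\log\frac{\pi_i}{a_i}\le\log\sum_i\pi_i\le0.$$

We may therefore replace $\log(1/a_i)$ by $\log(1/\pi_i)$ in the sum, which proves (14).

If every $k_i$ is zero, then $\zeta=0$ and $\varphi=a_i$. In that case (17) gives $2\log(1/a_i)$ directly, and (14) holds with $b_i=2\log(1/\pi_i)$. □

### A.4 Proof of Theorem 3.2

Write $b_*=\max_ib_i$.

*From averages to individual points.* Fix a finite nonempty $X\subset M$ and $\varepsilon>0$. Consider

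$$\mathcal K=\{c\in\mathbb R^X:\text{some }h:X\to\mathbb R\text{ has }c_u\ge D_h(u)-b_{i(u)}\text{ for all }u\}.$$

This set is nonempty by Proposition A.4 and convex by Lemma A.1(1). All coordinates of its elements are at least $-b_*$.

Suppose $\mathcal K$ misses the open set $(-\infty,\varepsilon)^X$. Separation then gives a probability vector $\alpha$ with $\langle\alpha,c\rangle\ge\varepsilon$ on $\mathcal K$. Mix $\alpha$ with the uniform distribution, giving the latter weight $\lambda>0$. The resulting vector $\alpha'$ is strictly positive, and for small $\lambda$,

$$\langle\alpha',c\rangle\ge(1-\lambda)\varepsilon-\lambda b_*>0\qquad\text{for all }c\in\mathcal K.$$

This contradicts Proposition A.4. Hence a single function $h:X\to\mathbb R$ satisfies $D_h(u)\le b_{i(u)}+\varepsilon$ for all $u\in X$.

*From finite sets to $M$.* Choose increasing finite sets $X_j\subset M$ whose union contains a dense subset of each $E_i$. Let $h_j$ be the function just obtained, with $\varepsilon=1/j$. By Lemma A.1(2), each $h_j$ is $\sqrt{b_*+1}$-Lipschitz.

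Extend these functions to $\mathbb R^d$ with the same Lipschitz constant, and subtract constants so that they vanish at the origin. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. Let $h$ be the restriction of the limit to $M$. For $u\in E_i$, choose $u_j\in X_j\cap E_i$ tending to $u$. Since $b_{i(u_j)}\le b_i$, Lemma A.1(3) gives $D_h(u)\le b_i$.

*From a function to a seminorm.* Suppose the subspaces are linear, so that $0\in M$ and $h(0)=0$. The restriction of $h$ to each $E_i$ has a subgradient everywhere and is therefore convex. It follows that $h_t(u)=h(tu)/t$ is nondecreasing in $t>0$. These functions share a Lipschitz constant. As $t\to\infty$, they converge locally uniformly to a positively homogeneous function $h_\infty$.

Because $tM=M$, we have $C_{h_t}(u)=C_h(tu)$. Each $h_t$ thus satisfies (5), and so does $h_\infty$, by Lemma A.1(3). By Gaussian symmetry, $u\mapsto h_\infty(-u)$ also satisfies (5). Lemma A.1(1) then gives (5) for the average of these two functions, which we rename $h$.

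This $h$ is even and positively homogeneous. Set

$$K=\{w:|\langle w,u'\rangle|\le h(u')\text{ for all }u'\in M\}.$$

Taking $u'=0$ and $u'=2u$ in Definition 3.1 shows that

$$C_h(u)=\{w\in K:\langle w,u\rangle=h(u)\}.\tag{19}$$

The cells are nonempty, so $u\mapsto\sup_{w\in K}\langle w,u\rangle$ agrees with $h$ on $M$. This function is a finite seminorm on $\operatorname{span}M$. □

### A.5 Proof of Corollary 3.3

Apply Theorem 3.2 to (3), with uniform weights and $\tau=1/(2\sqrt\ell)$. Since $\log\binom ns<s\ell$, the resulting cost is bounded by a number

$$b<(2+\sqrt\ell)s+\Big(2+\frac1{\sqrt\ell}\Big)s\ell=B.$$

Add $\varepsilon\|\cdot\|$ to the seminorm, with $\varepsilon=\sqrt B-\sqrt b$. The result is a norm. Each new cell contains a translate of the old one by a vector of length at most $\varepsilon$, so the new cost is at most $(\sqrt b+\varepsilon)^2=B$. Lemma A.1(2) gives $h(u)\le\sqrt B\,\|u\|$. □

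## B PREDICTION ANALYSIS

Minimizers of (7) and (9) exist even when $\delta=0$. Indeed, $\{\pm u/h(u):u\in\mathcal U\}$ is compact. Its convex hull is therefore compact, and every point of the hull is a finite convex combination. Both programs reduce to coercive problems on $\operatorname{range}T$.

By (6) and (19), every $u\in\mathcal U$ and $v\in C_h(u)$ satisfy

$$\langle v,u\rangle=h(u),\qquad\langle v,TQz\rangle\le\|z\|_1\quad\text{for all }z.\tag{20}$$

### B.1 A Deterministic Inequality

We use a standard argument for sharp oracle inequalities (Koltchinskii et al., 2011). Let $y=\theta+\sigma g$, and suppose that

$$\langle y-\hat\theta-\sigma v,\ \hat\theta-\theta_0\rangle\ge0.\tag{21}$$

Then

$$\begin{aligned}\|\hat\theta-\theta\|^2+\|\hat\theta-\theta_0\|^2-\|\theta_0-\theta\|^2&=2\langle\hat\theta-\theta,\hat\theta-\theta_0\rangle\\&\le2\sigma\langle g-v,\hat\theta-\theta_0\rangle\\&\le\sigma^2\|g-v\|^2+\|\hat\theta-\theta_0\|^2.\end{aligned}$$

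Therefore

$$\|\hat\theta-\theta\|^2\le\|\theta_0-\theta\|^2+\sigma^2\|g-v\|^2.\tag{22}$$

### B.2 Proof of Theorem 3.5

Let $E_{\mathcal S}$ be a nearest subspace to $\theta$. Let $\bar\theta$ be the projection of $\theta$ onto it, and put $\rho=\|\bar\theta\|$. Choose $u\in\mathcal U$ such that $\theta_0=\rho u$ lies in $E_{\mathcal S}$ and $\|\theta_0-\bar\theta\|\le\delta\rho$. If $\rho=0$, any $u$ will do. By orthogonality,

$$\|\theta_0-\theta\|^2\le\operatorname{dist}(\theta,M_s)^2+\delta^2\|\theta\|^2.$$

Write $\hat\theta=AQ\hat z$. The Lasso optimality conditions give

$$\langle y-\hat\theta,\hat\theta\rangle=\sigma\|\hat z\|_1,\qquad\langle y-\hat\theta,u\rangle\le\sigma h(u).$$

Together with (20), these imply (21) for every $v\in C_h(u)$. Take $v$ to be the point of this cell nearest to $g$. Taking expectations in (22) proves (8).

The function $g\mapsto\operatorname{dist}(g,C_h(u))$ is 1-Lipschitz and has mean at most $\sqrt B$. Gaussian concentration gives the probability statement. □

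### B.3 Proof of Corollary 4.1

With $h$ from Theorem 3.2, define

$$f(a)=\sup\{h(u)+\langle v,a-u\rangle:u\in M,\ v\in C_h(u)\}.$$

This function is closed and convex, and equals $h$ on $M$. Moreover, $C_h(u)\subset\partial f(u)$ for $u\in M$.

Let $\theta_0$ be the projection of $\theta$ onto $E_i$. Optimality gives $y-\hat\theta\in\sigma\,\partial f(\hat\theta)$. Monotonicity of $\partial f$ then gives (21) for every $v\in C_h(\theta_0)$. Apply (22) and (5), and minimize over $i$. □

## C GAUSSIAN RECOVERY: PROOF OF THEOREM 3.6

We use Gordon's theorem in the following form (Gordon, 1988; Chandrasekaran et al., 2012). For a fixed nonempty closed subset $V$ of the unit sphere, with probability at least $1-e^{-t^2/2}$,

$$\min_{a\in V}\|Ga\|\ge\sqrt{p-1}-\mathbb E\max_{a\in V}\langle g,a\rangle-t.$$

For $u\in\mathcal U$, let

$$V_u=\{a:\|a\|=1,\ \langle v,a\rangle\le\Gamma/2\text{ for all }v\in C_h(u)\}.$$

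If $a\in V_u$, then $\langle g,a\rangle\le\operatorname{dist}(g,C_h(u))+\Gamma/2$. The right side has mean at most $\sqrt B+\Gamma/2$. Hence, with probability at least $1-e^{-t^2/2}$,

$$\|Ga\|\ge\Gamma/2\qquad\text{for all }a\in V_u.\tag{23}$$

This is also true when $V_u$ is empty.

Now let $Tx\in E_{\mathcal S}$ and $\rho=\|Tx\|$. Choose $u\in\mathcal U$ such that

$$Tx=\rho u+\xi,\qquad\xi\in E_{\mathcal S},\quad\|\xi\|\le\delta\rho.$$

Since $\delta\le1$, every unit vector of $E_{\mathcal S}$ has inner product at least $1/2$ with some point of $\mathcal U\cap E_{\mathcal S}$. If $\xi\ne0$, separation shows that $\xi/(2\|\xi\|)$ lies in the convex hull of these points. Each of them has price at most $\sqrt B$. Thus there is $z$ with

$$TQz=Tx,\qquad\|z\|_1\le\rho h(u)+2\delta\rho\sqrt B.$$

This $z$ is feasible for (9), so $\|\hat z\|_1$ obeys the same bound.

For $v\in C_h(u)$, equation (19) gives $|\langle v,\xi\rangle|\le h(\xi)\le\delta\rho\sqrt B$. Put $a=T(\hat x-x)$. By (20),

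$$\langle v,a\rangle\le\|\hat z\|_1-\rho h(u)-\langle v,\xi\rangle\le3\delta\rho\sqrt B.$$

If $\|a\|>6\delta\rho\sqrt B/\Gamma$, it follows that $a/\|a\|\in V_u$. On the event (23), feasibility then gives

$$\frac\Gamma2\|a\|\le\|Ga\|=\|A(\hat x-x)\|\le2\eta.$$

This proves (10). The event (23) depends on the signal only through $u$, so a union bound over $\mathcal U$ proves the simultaneous statement. □

## D PROOF OF PROPOSITION 4.2

We may assume that every cell is nonempty. Then $h$ is convex, and hence differentiable almost everywhere. At a point $u$ of differentiability, $C_h(u)=\{\nabla h(u)\}$, so

$$D_h(u)=k+\|\nabla h(u)\|^2.$$

Let $w$ be the projection of $u$ onto $C_h(0)$. The two subgradient inequalities give $\langle w,u\rangle\le h(u)-h(0)\le\langle\nabla h(u),u\rangle$. Writing $\|u\|^2=\langle u-w,u\rangle+\langle w,u\rangle$, we obtain

$$\|u\|\le\operatorname{dist}(u,C_h(0))+\|\nabla h(u)\|.$$

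Taking $L^2(\gamma)$ norms yields $\sqrt k\le\sqrt b+\sup_u\|\nabla h(u)\|$, where the supremum is over points of differentiability. The claim follows. □
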